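\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}_2(\bR^d)}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Finite-Dimensional Convergence Proof\\ for Stochastic Control Methods in Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu approximates the minimum of a functional on the Wasserstein space by the value of an $N$-particle control problem with regularization parameter $\eps$, and bounds the error by $L_\eps/(2N)+C\eps\ln(1/\eps)$. We give a short proof of this bound, with the same hypotheses and the same $L_\eps$. One explicit control steers the particles close to any prescribed configuration, and one application of It\^o's formula compares systems of different sizes. The proof needs no mean-field control problem, Schr\"odinger bridge, entropy estimate or comparison principle. The same control proves the Euclidean version of the theorem. As a complement, a doubling argument removes the master equation from the hypotheses and gives a particle error $o(1/N)$, uniformly in $\eps$ and without convexity.
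\end{abstract}

\section{Introduction}

The subject of this note is the minimization problem
\[
    \min_{x\in\mathcal X}G(x),
\]
where $\mathcal X$ is $\bR^d$ or a space of probability measures, and $G$ need not be convex. Qiu \cite{Qiu} treats $G$ as the terminal cost of a controlled Brownian motion and proves that the value of the control problem approaches $\min G$ at an explicit rate. We recall his two main theorems and prove them directly from the definition of the value function.

Throughout, $\eps\in(0,e^{-1})$ is the regularization parameter, $\alpha\in(0,1]$ is the H\"older exponent of $G$, and
\begin{equation}\label{sigma}
    \sigma_\eps=\frac{\eps^{1/\alpha}}{\sqrt d},\qquad
    \rho_\eps=\eps d\ln\frac1{\sigma_\eps}=\eps\Big(\frac d2\ln d+\frac d\alpha\ln\frac1\eps\Big).
\end{equation}

\subsection{Optimization over finite-dimensional spaces: $\mathcal X=\bR^d$}

\subsubsection{The regularized control problem}
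Let $W$ be a Brownian motion in $\bR^m$. Let $\Theta$ be the set of $\bR^m$-valued processes $\theta$ that are progressively measurable for its augmented filtration and satisfy $\E\int_0^1|\theta_s|^2ds<\infty$. For a continuous $F:\bR^m\to\bR$ that is bounded below, set
\begin{equation}\label{value}
\begin{aligned}
    V^F_\eps(t,x)&=\inf_{\theta\in\Theta}\E\Big[F(X_1)+\frac\eps2\int_t^1|\theta_s|^2ds\Big],\\
    X_s&=x+\int_t^s\theta_u\,du+W_s-W_t.
\end{aligned}
\end{equation}
The larger admissible class in \cite{Qiu} adds only controls of infinite cost. Clearly $V_\eps^F\ge\inf F$. For $G:\bR^d\to\bR$ we write $V_\eps=V_\eps^G$.

\subsubsection{Main result as $\eps\to0$}
The first statement is \cite[Theorem 1.1]{Qiu}, with the dependence on $d$ given in \cite[Theorems 2.2 and 2.6]{Qiu}.

\begin{thm}\label{thm:euclid}
Let $\xi$ be a minimizer of $G:\bR^d\to\bR$, and suppose that for some $L,p\ge0$,
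\[
    |G(x)-G(y)|\le L(1+|x|^p+|y|^p)|x-y|^\alpha,\qquad x,y\in\bR^d.
\]
Then, for every square-integrable random initial point $x_0$,
\[
    0\le\E[V_\eps(0,x_0)]-G(\xi)\le\eps\Big(C_0+\frac12\E|x_0-\xi|^2\Big)+\rho_\eps,
\]
where $C_0$ depends only on $L,p,\alpha$ and $|\xi|$, and is independent of $\xi$ if $p=0$. In particular, the error is $O(\eps\ln(1/\eps))$.
\end{thm}

\subsection{Optimization over probability measures: $\mathcal X=\Pcal$}

\subsubsection{The particle problem and the master equation}
Let $\Pcal$ be the space of probability measures with finite second moment, and let $\cW$ be the $2$-Wasserstein distance. A configuration $\bx=(x_1,\dots,x_n)\in\bR^{nd}$ has empirical measure $\mu_\bx=\frac1n\sum_{i}\delta_{x_i}$. Given $G:\Pcal\to\bR$, the $n$-particle value function is \eqref{value} in dimension $m=nd$:
\[
    v^n_\eps=V_\eps^{U_n},\qquad U_n(\bx)=n\,G(\mu_\bx).
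\]
All particles start at a fixed $x_0\in\bR^d$. We write $\bx^0=(x_0,\dots,x_0)$, whatever their number.

The next two hypotheses are those of \cite[Theorem 3.5]{Qiu} and \cite[Assumption 3.1]{Qiu}, respectively. The symbol $\partial_\mu$ denotes the Lions derivative.

\begin{ass}\label{ass:holder}
The functional $G$ has a minimizer $\mu^*\in\Pcal$, and $|G(\mu)-G(\nu)|\le L_G\,\cW(\mu,\nu)^\alpha$ for all $\mu,\nu\in\Pcal$. We put
\[
    \cV_0=G(\mu^*),\qquad R=\cW(\delta_{x_0},\mu^*).
\]
\end{ass}

\begin{ass}\label{ass:master}
The master equation
\begin{equation}\label{master}
    \partial_t\cV_\eps+\frac12\int\operatorname{div}_x(\partial_\mu\cV_\eps)\,d\mu
    -\frac1{2\eps}\int|\partial_\mu\cV_\eps|^2d\mu=0,\qquad \cV_\eps(1,\cdot)=G,
\end{equation}
has a classical solution on $[0,1]\times\Pcal$. The derivatives $\partial_t\cV_\eps$, $\partial_\mu\cV_\eps$, $\partial_x\partial_\mu\cV_\eps$, $\partial^2_{\mu\mu}\cV_\eps$ are continuous, the last two are bounded, and
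\begin{equation}\label{trace}
    \Big|\int\Tr\partial^2_{\mu\mu}\cV_\eps(t,\mu)(y,y)\,\mu(dy)\Big|\le L_\eps,
    \qquad (t,\mu)\in[0,1]\times\Pcal.
\end{equation}
\end{ass}

\subsubsection{Main results as $\eps\to0$ and $N\to\infty$}
The principal result of \cite{Qiu} is its Theorem 1.2, which we state with an explicit constant.

\begin{thm}[Global convergence]\label{thm:main}
Under Assumptions \ref{ass:holder} and \ref{ass:master}, for every $N\ge1$,
\begin{equation}\label{main}
    0\le\frac1Nv^N_\eps(0,\bx^0)-\cV_0\le\frac{L_\eps}{2N}+C\eps\ln\frac1\eps,
\end{equation}
where $C=L_G+\frac12R^2+\frac d2\ln d+\frac d\alpha$.
\end{thm}

We also prove a variant whose hypotheses concern $G$ alone. Call $G$ \emph{fully $C^2$} if $\partial_\mu G$, $\partial_x\partial_\mu G$ and $\partial^2_{\mu\mu}G$ exist and are jointly continuous.

\begin{thm}[Convergence without the master equation]\label{thm:uniform}
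Let Assumption \ref{ass:holder} hold, and let $G$ be fully $C^2$ with $|\partial^2_{\mu\mu}G|_{op}\le K$, where $|\cdot|_{op}$ is the operator norm. Then \eqref{main} holds with $L_\eps$ replaced by $Kq_N^2$, where
\[
    q_N=\inf_{\bz\in\bR^{Nd}}\cW(\mu_\bz,\mu^*).
\]
Moreover, $q_N\le R$ and $q_N\to0$ as $N\to\infty$.
\end{thm}

\subsection{Literature, contributions, and organization of the paper}

\paragraph{Literature.}
In $\bR^d$, related diffusions are used for global optimization by Dai, Jiao, Kang, Lu and Yang \cite{DJKLY}. The low-temperature behavior of the optimal drift is studied by Li, Li, Tadmor and Tr\'elat \cite{LLTT}.

The proof of Theorem \ref{thm:main} in \cite{Qiu} has three parts. A verification argument on $\Pcal$ identifies $\cV_\eps$ with the value of a mean-field control problem. The Cole--Hopf formula and a parabolic comparison principle relate $\cV_\eps$ to $v^N_\eps$. Finally, the mean-field value is bounded using Girsanov's theorem, a Schr\"odinger bridge to a mollification of $\mu^*$, and an entropy estimate. Cheung and Qiu \cite[Theorem 4.2]{CQ} extend the bound to measures on Hilbert spaces, again by way of the mean-field value. They also prove a PDE-free convergence result without a rate, based on nearly optimal configurations \cite[Theorem 4.1]{CQ}. Lemma \ref{lem:reg} below is a quantitative statement in that spirit.

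Several of our ingredients are known. The control in Lemma \ref{lem:steer} is F\"ollmer's drift \cite{Fol} for a Gaussian target, that is, the drift of a Brownian bridge pinned at a time $T>1$. Qiu's Euclidean proof pins the bridge at time $1$ and switches the drift off early. The projection identity \eqref{residual} is the one used in \cite{GPW} and \cite{Qiu}, and we combine it with the usual completion of the square.

For Theorem \ref{thm:uniform}, the closest results are the $O(1/N)$ bias estimates for i.i.d.\ samples of Chassagneux, Szpruch and Tse \cite{CST} and the relaxation gaps obtained by randomization in \cite{BLOPW}. Our argument combines Lindeberg's replacement method, stratified sampling, and a comparison of $n$ with $2n$ samples that is familiar from multilevel Monte Carlo \cite{ST}.

\paragraph{Contribution.}
The simplification comes from using the particle estimate twice: once for the given $N$, and once for an auxiliary number $n\to\infty$. It then suffices to bound the value of a very large particle system. Such a system does not have to be steered to a prescribed \emph{law}. Each particle can be sent to its own \emph{point} of a configuration that approximates $\mu^*$, and this is the Euclidean problem.

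Hence the verification on $\Pcal$, Girsanov's theorem, the Schr\"odinger bridge and the entropy estimate all drop out. We also need no equation, formula or regularity for $v_\eps^N$. Theorem \ref{thm:uniform} is a complement and is not used in the proof of Theorem \ref{thm:main}.

\paragraph{Organization of the paper.}
Section \ref{sec:euclid} constructs the control and proves Theorem \ref{thm:euclid}. Sections \ref{sec:particle} and \ref{sec:reg} prove Theorem \ref{thm:main}, and Section \ref{sec:uniform} proves Theorem \ref{thm:uniform}. Section \ref{sec:conclusion} concludes.

\section{Optimization over finite-dimensional spaces: $\mathcal X=\bR^d$}\label{sec:euclid}

\subsection{An explicit control}
From now on, $Z$ is a standard Gaussian vector of the appropriate dimension.

\begin{lem}\label{lem:steer}
For $F$ as in \eqref{value}, $x,y\in\bR^m$ and $\sigma\in(0,1)$,
\[
    V^F_\eps(0,x)\le\E F(y+\sigma Z)+\frac\eps2|y-x|^2+\eps m\ln\frac1\sigma.
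\]
\end{lem}

\begin{proof}
Define $T>1$ by $(T-1)/T=\sigma^2$, and take
\[
    \theta_t=y-x-\int_0^t\frac{dW_s}{T-s}.
\]
Exchanging the order of integration gives
\[
    X_1=y+W_1-\int_0^1\frac{1-s}{T-s}\,dW_s=y+(T-1)\int_0^1\frac{dW_s}{T-s}.
\]
Thus $X_1$ is Gaussian with mean $y$ and covariance $(T-1)^2\big(\frac1{T-1}-\frac1T\big)I_m=\sigma^2I_m$. By It\^o's isometry,
\[
    \E\int_0^1|\theta_t|^2dt\le|y-x|^2+\int_0^1\frac{m\,dt}{T-t}=|y-x|^2+2m\ln\frac1\sigma.\qedhere
\]
\end{proof}

\subsection{Convergence as $\eps\to0$}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Lemma \ref{lem:steer} with $y=\xi$ and $\sigma=\sigma_\eps$ gives
\[
    G(\xi)\le V_\eps(0,x)\le\E G(\xi+\sigma_\eps Z)+\frac\eps2|x-\xi|^2+\rho_\eps.
\]
Put $\zeta=|Z|/\sqrt d$. Since $|\sigma_\eps Z|=\eps^{1/\alpha}\zeta\le\zeta$,
\[
    \E G(\xi+\sigma_\eps Z)-G(\xi)\le\eps L\,\E\big[\big(1+|\xi|^p+(|\xi|+\zeta)^p\big)\zeta^\alpha\big]\le C_0\eps.
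\]
The constant $C_0$ can be chosen independently of $d$, because convexity gives $\E\zeta^{2k}\le\E Z_1^{2k}$ for all integers $k\ge1$. Now integrate in $x$ against the law of $x_0$.
\end{proof}

\section{Optimization over probability measures: $\mathcal X=\Pcal$}

Assumption \ref{ass:holder} is in force throughout this section. We use two textbook facts.

\begin{itemize}
\item \emph{Chain rule} \cite[Propositions 5.35 and 5.91]{CD}. If $\Phi:\Pcal\to\bR$ is fully $C^2$, then $\phi(\bx)=\Phi(\mu_\bx)$ is $C^2$ on $\bR^{nd}$, and
\begin{equation}\label{chain}
\begin{aligned}
    \partial_{x_i}\phi&=\frac1n\partial_\mu\Phi(\mu_\bx)(x_i),\\
    \partial^2_{x_ix_j}\phi&=\frac{\mathbf 1_{i=j}}n\,\partial_x\partial_\mu\Phi(\mu_\bx)(x_i)
    +\frac1{n^2}\partial^2_{\mu\mu}\Phi(\mu_\bx)(x_i,x_j).
\end{aligned}
\end{equation}
\item \emph{Law of large numbers} \cite[Section 5.1.2]{CD}. If $\hat\nu^n$ is the empirical measure of $n$ independent samples from $\nu\in\Pcal$, then $\E\,\cW(\hat\nu^n,\nu)^2\to0$. In particular, there are deterministic $\by^n\in\bR^{nd}$ with
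\begin{equation}\label{dense}
    \cW(\mu_{\by^n},\mu^*)\to0\quad\text{as }n\to\infty.
\end{equation}
\end{itemize}

\subsection{Finite particle approximation}\label{sec:particle}

\begin{lem}\label{lem:particle}
Under Assumption \ref{ass:master}, for all $n\ge1$ and $(t,\bx)\in[0,1]\times\bR^{nd}$,
\[
    \Big|\frac1nv^n_\eps(t,\bx)-\cV_\eps(t,\mu_\bx)\Big|\le\frac{L_\eps}{2n}.
\]
\end{lem}

\begin{proof}
Let $w(t,\bx)=n\cV_\eps(t,\mu_\bx)$. By \eqref{chain} and \eqref{master},
\begin{equation}\label{residual}
    \partial_tw+\frac12\Delta w-\frac1{2\eps}|\nabla w|^2=\frac r2,\qquad w(1,\cdot)=U_n,
\end{equation}
where $r(t,\bx)=\frac1n\sum_i\Tr\partial^2_{\mu\mu}\cV_\eps(t,\mu_\bx)(x_i,x_i)$. By \eqref{trace}, $|r|\le L_\eps$.

By \eqref{chain} again, $\nabla w$ is continuous and the Hessian of $w$ is bounded. So $\nabla w$ is Lipschitz and of linear growth in $\bx$, uniformly in $t$. For any $\theta\in\Theta$, the stochastic integral in It\^o's formula for $w(s,X_s)$ therefore has mean zero, and
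\[
    \E\Big[U_n(X_1)+\frac\eps2\int_t^1|\theta_s|^2ds\Big]
    =w(t,\bx)+\E\int_t^1\Big(\frac{|\eps\theta_s+\nabla w|^2}{2\eps}+\frac r2\Big)ds,
\]
with $\nabla w$ and $r$ evaluated at $(s,X_s)$. The square is nonnegative. It vanishes for the feedback $\theta_s=-\nabla w(s,X_s)/\eps$, which belongs to $\Theta$ because the resulting SDE has a Lipschitz drift of linear growth. Hence $|v^n_\eps-w|\le L_\eps/2$.
\end{proof}

\subsection{Regularization error}\label{sec:reg}

\begin{lem}\label{lem:reg}
For all $n\ge1$ and $\by\in\bR^{nd}$,
\[
    \frac1nv^n_\eps(0,\bx^0)\le G(\mu_\by)+\frac\eps2\cW(\delta_{x_0},\mu_\by)^2+L_G\eps+\rho_\eps.
\]
\end{lem}

\begin{proof}
Matching particles by their index gives $\cW(\mu_{\by+\sigma_\eps Z},\mu_\by)^2\le\sigma_\eps^2|Z|^2/n$, and the right side has mean $d\sigma_\eps^2=\eps^{2/\alpha}$. H\"older continuity and Jensen's inequality yield
\[
    \E G(\mu_{\by+\sigma_\eps Z})\le G(\mu_\by)+L_G\eps.
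\]
Now apply Lemma \ref{lem:steer} with $F=U_n$, $m=nd$ and $\sigma=\sigma_\eps$. Divide by $n$ and use $|\by-\bx^0|^2/n=\cW(\delta_{x_0},\mu_\by)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound holds because $U_N\ge N\cV_0$. For the upper bound, apply Lemma \ref{lem:particle} with $N$ particles and with $n$ particles:
\[
    \frac1Nv^N_\eps(0,\bx^0)-\frac{L_\eps}{2N}\le\cV_\eps(0,\delta_{x_0})\le\frac1nv^n_\eps(0,\bx^0)+\frac{L_\eps}{2n}.
\]
Bound the right side by Lemma \ref{lem:reg} at the configuration $\by^n$ of \eqref{dense}, and let $n\to\infty$. We obtain
\[
    \frac1Nv^N_\eps(0,\bx^0)-\frac{L_\eps}{2N}\le\cV_0+\frac\eps2R^2+L_G\eps+\rho_\eps\le\cV_0+C\eps\ln\frac1\eps,
\]
where the last step uses \eqref{sigma} and $\ln(1/\eps)\ge1$.
\end{proof}

\begin{rmk}
The mean-field control problem was not needed above. Its regularization error \cite[Theorem 3.5]{Qiu} can nevertheless be bounded by the same kind of control, under Assumption \ref{ass:holder} alone. Take $m=d$. Since the law of $W_{1/2}$ has no atoms, some Borel function $Y$ of $W_{1/2}$ has law $\mu^*$. Define $T>1$ by $(T-1)/(2T-1)=\sigma_\eps^2$, which is possible since $\sigma_\eps^2<1/2$, and set
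\[
    \theta_t=\mathbf 1_{\{t>1/2\}}\Big(2(Y-x_0-W_{1/2})-\int_{1/2}^t\frac{dW_s}{T-s}\Big).
\]
The computation in Lemma \ref{lem:steer} gives $X_1-Y\sim\mathcal N(0,\sigma_\eps^2I_d)$ and $\E\int_0^1|\theta_t|^2dt\le4R^2+2d+2d\ln(1/\sigma_\eps)$. Therefore
\[
    G(\mathrm{Law}(X_1))+\frac\eps2\E\int_0^1|\theta_t|^2dt\le\cV_0+\eps(L_G+2R^2+d)+\rho_\eps.
\]
\end{rmk}

\subsection{A particle error that is uniform in $\eps$}\label{sec:uniform}

Lemma \ref{lem:reg} does not use the master equation. To dispense with that equation entirely, we only need a good configuration of exactly $N$ points, and we choose it at random. Write $\Var(\nu)=\min_{z}\int|y-z|^2\nu(dy)$.

\begin{lem}\label{lem:double}
Let $G$ be as in Theorem \ref{thm:uniform}. Let $\bY=(Y_1,\dots,Y_N)$ have independent entries with laws $\nu_1,\dots,\nu_N\in\Pcal$. Put $\nu=\frac1N\sum_i\nu_i$ and $S=\frac1N\sum_i\Var(\nu_i)$. Then
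\[
    |\E G(\mu_\bY)-G(\nu)|\le\frac{KS}{2N}.
\]
\end{lem}

\begin{proof}
For $n=2^kN$, let $\bY=(Y_1,\dots,Y_n)$ consist of $2^k$ samples from each $\nu_i$, all independent, and put $a_n=\E G(\mu_\bY)$. The law of large numbers for each $\nu_i$ and the joint convexity of $\cW^2$ give $\E\,\cW(\mu_\bY,\nu)^2\to0$. By H\"older continuity, $a_n\to G(\nu)$ as $k\to\infty$. Summing over $k$, it thus suffices to show that
\begin{equation}\label{double}
    |a_n-a_{2n}|\le\frac{KS}{4n}.
\end{equation}

Let $\bY'$ be an independent copy of $\bY$. Duplicating every point does not change an empirical measure, so
\[
    a_n=\E G(\mu_{(\bY,\bY)}),\qquad a_{2n}=\E G(\mu_{(\bY,\bY')}).
\]
Pass from $(\bY,\bY)$ to $(\bY,\bY')$ in $n$ steps, replacing the second copy of $Y_j$ by $Y_j'$ at step $j$. At that step, condition on the other $2n-2$ points, which are independent of $(Y_j,Y_j')$. Let $f(y,y')$ be the value of $G$ as a function of the two remaining points. By \eqref{chain} with distinct indices, $|\partial_y\partial_{y'}f|_{op}\le K/(2n)^2$. Integrating this bound in both variables gives
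\[
    |f(y,y)-f(y,y')-f(y',y)+f(y',y')|\le\frac K{4n^2}|y-y'|^2.
\]
Since $Y_j$ and $Y_j'$ are exchangeable, it follows that
\[
    \big|\E[f(Y_j,Y_j)-f(Y_j,Y_j')]\big|\le\frac K{8n^2}\E|Y_j-Y_j'|^2.
\]
Summing over $j$ and using $\sum_j\E|Y_j-Y_j'|^2=2nS$ proves \eqref{double}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Fix $\bz\in\bR^{Nd}$, and disintegrate an optimal coupling of $\mu_\bz$ and $\mu^*$ as $\frac1N\sum_i\delta_{z_i}\otimes\nu_i$. In the notation of Lemma \ref{lem:double},
\[
    \nu=\mu^*,\qquad S\le\cW(\mu_\bz,\mu^*)^2,\qquad \E\,\cW(\delta_{x_0},\mu_\bY)^2=R^2.
\]
Apply Lemma \ref{lem:reg} at $\by=\bY$, take expectations, and use Lemma \ref{lem:double}:
\[
    \cV_0\le\frac1Nv_\eps^N(0,\bx^0)\le\cV_0+\frac{K\,\cW(\mu_\bz,\mu^*)^2}{2N}+\frac\eps2R^2+L_G\eps+\rho_\eps.
\]
Taking the infimum over $\bz$ proves the estimate. The choice $\bz=\bx^0$ shows that $q_N\le R$, and \eqref{dense} shows that $q_N\to0$.
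\end{proof}

\begin{rmk}
Assumption \ref{ass:master} at $t=1$ implies the smoothness required in Theorem \ref{thm:uniform}. So under the hypotheses of Theorem \ref{thm:main}, the particle error is always $o(1/N)$, uniformly in $\eps$. We do not claim that $Kq_N^2\le L_\eps$ for every $N$. Lemma \ref{lem:particle} is what gives the particular constant in \eqref{trace}.
\end{rmk}

\begin{rmk}
In \cite[Proposition 3.2]{Qiu}, a bound on $L_\eps$ that is independent of $\eps$ is derived under convexity and coercivity conditions. We neither use nor reprove that proposition, which concerns functionals outside the scope of Assumption \ref{ass:holder}. Indeed, it assumes $\partial_x\partial_\mu G\ge\kappa I_d$ with $\kappa>0$, and $|\partial^2_{\mu\mu}G|_{op}\le K$ for some $K$. For $n>K/\kappa$, formula \eqref{chain} then makes $x_1\mapsto G(\mu_\bx)$ strongly convex, so $G$ is not globally H\"older continuous.
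\end{rmk}

\section{Conclusion}\label{sec:conclusion}
The regularization errors over $\bR^d$ and over $\Pcal$ both follow from Lemma \ref{lem:steer}: ending within $\sigma$ of a given point costs about $\eps\ln(1/\sigma)$ per coordinate. The master equation serves only to compare systems with different numbers of particles. If the particle constant is expressed through $G$ and $\mu^*$ instead, an elementary doubling argument takes its place.

\end{document}
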